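# The cavity formula for the inverse participation ratio of sparse Laplacians with continuous weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metz, Neri and Bollé conjectured that the cavity method gives the exact inverse participation ratio of Laplacian matrices on sparse random graphs. Their derivation exchanges the limit of large size with the limit of vanishing regularizer. We justify this exchange for Erdős–Rényi graphs of any fixed mean degree, at every nonzero eigenvalue that is not a critical point of the cavity equation. The edge weights must have a positive continuous density with a mild tail condition. For Gaussian weights we prove that the critical points are isolated, so the conjecture holds at all nonzero eigenvalues outside a discrete set. Throughout the localized phase, eigenvectors of the finite matrix are concentrated on a bounded number of sites and the level statistics are Poisson. Constant weights and the critical points themselves are not treated.

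## I. Introduction

Random matrices on sparse graphs are the standard mean-field models of Anderson localization [2–4]. Such graphs are locally trees. Hence, for $z=\lambda+i\epsilon$ with $\epsilon>0$ fixed and size $N\to\infty$, the Green function $G(z)$ obeys a closed recursion, the cavity equation. This suffices to determine the density of states $\rho(\lambda)$, for which the cavity result is a theorem [5].

The inverse participation ratio (IPR) $P(\lambda)$ is more delicate. In a finite matrix it is extracted from $\epsilon|G_{xx}|^2$ with $\epsilon$ far below the level spacing, whereas the cavity method takes $N\to\infty$ first. Following [3], Metz, Neri and Bollé [1] used the formula
$$\rho(\lambda)P(\lambda)=\lim_{\epsilon\to0}\lim_{N\to\infty}\frac{\epsilon}{\pi N}\sum_x|G_{xx}(\lambda+i\epsilon)|^2 .\tag{1}$$
They conjectured that the resulting equations are exact for sparse Laplacians and for Lévy matrices. The reversal of limits was pointed out by Slanina [6]. It asserts that states which are localized on the infinite tree do not hybridize in the finite graph, on any energy scale that vanishes with $N$. Local convergence gives no information about those scales.

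On trees, localization at strong disorder is due to Aizenman and Molchanov [7], and an almost complementary criterion for extended states to Aizenman and Warzel [8]. Mobility edges have been established for the Bethe lattice of large degree [9], for Lévy matrices [10], and for random regular graphs of large degree [11]. In [10–12], localization of the finite matrix is expressed through averages over spectral windows much wider than the level spacing. Individual eigenvectors of Erdős–Rényi graphs are known to be localized in a vanishing fraction of the spectrum [13,14]. Finite-size corrections to the IPR are studied non-rigorously in [15]. None of these works proves (1).

In this work we prove (1), pointwise in $\lambda$ and away from critical points, for Laplacians with continuous weights. These include the Gaussian ensemble of [1]. Neither the degree nor the disorder is assumed large. The proof uses the stability criterion of [2], fractional moments [7], the resonance mechanism of [8], spectral averaging [16], an additive martingale [17], and continuation of analytic solution branches in the spirit of [18].

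Section II defines the quantities of interest. Section III states the theorems and reduces them to three propositions, and Section IV concludes. Appendices A–C prove the propositions, and Appendix D treats the critical points.

## II. The general setting

### A. Random matrix parameters

Join each pair in $\{1,\dots,N\}$ independently with probability $c/N$, where $c>0$ is fixed. Give the edges independent weights $K_{xy}$ with density $p$, and set
$$H=\sum_{\text{edges }\{x,y\}}K_{xy}(e_x-e_y)(e_x-e_y)^T,\qquad G(z)=(H-z)^{-1}.$$
This is minus the matrix of [1], which only changes the sign of $\lambda$. Throughout, $\lambda\ne0$ and we assume:

**(P)** The density $p$ is continuous and strictly positive, and $k^2p(k)$ has the same finite limit at $k=\pm\infty$.

Gaussian and Cauchy laws satisfy (P). The variable $r=1/K$ has density $q(t)=t^{-2}p(1/t)\le C\langle t\rangle^{-2}$, where $\langle t\rangle=(1+|t|^2)^{1/2}$. Constants $C,\kappa>0$ never depend on $N$ or $\epsilon$.

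Let $\lambda_\mu,\psi_\mu$ be the eigenvalues and unit eigenvectors. For a bounded function $F(H,\psi)$, even in $\psi$ and invariant under relabelling, put
$$\rho_N[F](\lambda)=\mathbb E\,\frac1N\sum_\mu\delta(\lambda-\lambda_\mu)F(H,\psi_\mu).$$
We write $\rho_N=\rho_N[1]$ and $Q_N=\rho_N\big[\sum_x\psi(x)^4\big]$. Both are continuous functions on $\mathbb R\setminus\{0\}$, by Proposition 1 below. In the notation of [1], $\lim_NQ_N=\rho P$.

### B. The cavity equation

Let $T$ be a Galton–Watson tree with root $o$, Poisson($c$) offspring and independent weights. Its Laplacian $H_T$ is essentially self-adjoint on finitely supported vectors. To see this, call an edge heavy if $|K|$ or the degree of an endpoint exceeds $M$. The expected number of heavy paths of length $n$ descending from a vertex is at most $c^n\delta_M^{\lfloor n/2\rfloor}$, with $\delta_M\to0$. So for large $M$, $H_T$ is a bounded perturbation of a direct sum of finite matrices.

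We couple the graph with two independent copies $T_1,T_2$ of $T$. With probability tending to one, the neighbourhoods of vertices 1 and 2 are then disjoint and agree with these trees up to a diverging radius. Approximation by finitely supported vectors gives, for fixed $\epsilon>0$,
$$G(z)e_i\to(H_{T_i}-z)^{-1}e_o\quad\text{in }\ell^2\text{, in probability.}\tag2$$
In particular, the empirical law of the $G_{xx}(z)$ converges in probability to the law of $\omega(z)=(H_T-z)^{-1}_{oo}$.

Let $\omega_x$ be the same quantity for the subtree below $x$. Let $r_x$ be the inverse weight of the edge above $x$, and $R_x=r_x+\omega_x$. Then
$$\omega_x=\frac1{\Sigma_x-z},\qquad\Sigma_x=\sum_{y\text{ child of }x}\frac1{R_y}.\tag3$$
In law, this is the cavity equation of [1]. We define currents by $j_o=1$ and $j_y=j_x\omega_x/R_y$ for a child $y$ of $x$.

As $\epsilon\downarrow0$, the quantity
$$V(\epsilon)=\epsilon^{-1}\operatorname{Im}\omega=\|(H_T-z)^{-1}e_o\|^2$$
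increases to a limit $V\in(0,\infty]$. If $V<\infty$, then $(H_T-z)^{-1}e_o$ converges in $\ell^2$ to a real vector, and $\omega(z)$ to a real number $\omega(\lambda)$.

### C. Real solutions and their stability

A *real solution* at $\lambda$ is a probability law $\nu$ on $\mathbb R$ that solves (3) in distribution with $z=\lambda$. Given $\nu$, let $\Sigma$ be the corresponding compound Poisson sum and let $r$ be independent of it. Let $M^{(n)}$ be a product of $n$ independent copies of
$$M=\begin{pmatrix}1&0\\ \Sigma-\lambda&1\end{pmatrix}\begin{pmatrix}1&r\\0&1\end{pmatrix},$$
and put
$$\Lambda(\nu)=c\lim_{n\to\infty}\big(\mathbb E\|M^{(n)}\|^{-1}\big)^{1/n}.\tag4$$
The limit exists by supermultiplicativity. It is the analogue of the stability eigenvalue of [2]. We will see that at most one real solution has $\Lambda\le1$. We call $\lambda$

- *localized* if some real solution has $\Lambda<1$;
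- *critical* if some real solution has $\Lambda=1$;
- *extended* otherwise.

## III. Results

### A. The inverse participation ratio and the phases

**Theorem 1.** Assume (P) and let $c>0$. The limit
$$Q(\lambda)=\lim_{\epsilon\to0}\frac\epsilon\pi\,\mathbb E|\omega(\lambda+i\epsilon)|^2$$
exists for every $\lambda\neq0$. If $\lambda\ne0$ is not critical, then $Q_N(\lambda)\to Q(\lambda)$.

**Theorem 2.** Assume (P).

(i) For each $c$, all $\lambda$ of sufficiently large modulus are localized.

(ii) For each $\lambda\ne0$, the values of $c$ for which $\lambda$ is critical have no accumulation point in $(0,\infty)$. For almost every $c$, the critical $\lambda$ form a Lebesgue null set.

(iii) If $p$ is Gaussian, then for every $c$ the critical $\lambda$ have no accumulation point in $\mathbb R\setminus\{0\}$.

**Corollary.** For Gaussian weights and every $c$, or under (P) for almost every $c$, and for every compact interval $D\not\ni0$,
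$$\frac1N\sum_{\lambda_\mu\in D}\sum_x\psi_\mu(x)^4\longrightarrow\int_DQ(\lambda)\,d\lambda\quad\text{in probability.}$$

**Theorem 3.** Assume (P).

(i) Let $\lambda$ be localized, and let $F_m(\psi)$ be the sum of all but the $m$ largest $\psi(x)^2$. Then
$$\lim_{m\to\infty}\lim_{N\to\infty}\rho_N[F_m](\lambda)=0.$$
Moreover, $\Xi_N=\sum_\mu\delta_{N(\lambda_\mu-\lambda)}$ converges to a Poisson process of intensity $\lim_N\rho_N(\lambda)>0$.

(ii) Let $\lambda$ be extended. Then the contribution to $Q_N(\lambda)$ of connected components with more than $m$ vertices vanishes as $N\to\infty$ and then $m\to\infty$.

### B. Three propositions

Let $b=e_1-e_2$, and let $H_0$ be $H$ conditioned on the absence of the edge $\{1,2\}$. Put
$$u=(H_0-\lambda)^{-1}b,\qquad g=b^Tu,\qquad\vartheta(g)=-g\,q(-g).$$
The function $\vartheta$ is continuous, and $|\vartheta(g)|\le C/\langle g\rangle$.

**Proposition 1.** Nonzero eigenvalues are almost surely simple, and
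$$\rho_N[F](\lambda)=\frac{c(N-1)}{2N\lambda}\,\mathbb E\Big[\vartheta(g)\,F\big(H_0-g^{-1}bb^T,\,u/\|u\|\big)\Big],\tag5$$
$$Q_N(\lambda)=\frac{c(N-1)}{2N\lambda}\,\mathbb E\,\Theta_N,\qquad\Theta_N=\vartheta(g)\frac{u_1^2+u_1u_2+u_2^2}{\|u\|^2}.\tag6$$
The quantity $\epsilon\,\mathbb E|\omega|^2$ is bounded, locally uniformly in $\lambda\neq0$. The limit $Q(\lambda)$ exists and equals
$$Q(\lambda)=\frac c{2\lambda}\,\mathbb E\,\Theta,\qquad\Theta=\vartheta(\omega_1+\omega_2)\frac{\omega_1^2-\omega_1\omega_2+\omega_2^2}{V_1+V_2}.\tag7$$
Here $\omega_i=\omega_i(\lambda)$ and $V_i$ refer to $T_i$, and $\Theta=0$ if $V_1+V_2=\infty$.

In particular, (5) gives the Wegner bound $\rho_N(\lambda)\le C/|\lambda|$.

**Proposition 2.** (i) At most one real solution has $\Lambda\le1$.

(ii) If a real solution $\nu$ has $\Lambda<1$, then $V<\infty$ almost surely and $\omega(\lambda)$ has law $\nu$.

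(iii) If $\lambda$ is extended, then $\liminf_{\epsilon\to0}\mathbb E\min(1,\operatorname{Im}\omega)>0$. Moreover, almost surely, $V=\infty$ exactly when $T$ is infinite.

**Proposition 3.** Let $\lambda$ be localized. Let $\mathcal W$ be a single real point or a compact subset of the upper half-plane $\mathbb C^+$. For every $\delta>0$,
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\mathbb P\Big(\sup_{w\in\mathcal W}\|G(\lambda+w/N)e_1-G(\lambda+i\epsilon)e_1\|>\delta\Big)=0 .$$

### C. Derivation of the theorems

The laws of $H$ and $H_0$ differ by at most $c/N$ in total variation, so we use them interchangeably. Theorem 2 is proved in Appendix D.

*Proof of Theorem 1.* Since $\Theta_N$ is bounded, it suffices to show that $\Theta_N\to\Theta$ in probability.

Let $\lambda$ be localized. By Proposition 2(ii), $u^{(i)}=\lim_{\epsilon\to0}(H_{T_i}-z)^{-1}e_o$ exists in $\ell^2$. Proposition 3 and (2) give
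$$G(\lambda+w/N)\,b\to u^{(1)}\oplus(-u^{(2)})\quad\text{in }\ell^2\text{, in probability,}\tag8$$
uniformly for $w\in\mathcal W$. Taking $w=0$ gives $(u_1,u_2,\|u\|^2)\to(\omega_1,-\omega_2,V_1+V_2)$, as required.

Let $\lambda$ be extended. If both trees are finite, then $\Theta_N=\Theta$ with probability tending to one. Otherwise we use
$$\|u\|^2\ge\|G(\lambda+i\epsilon)b\|^2\to V_1(\epsilon)+V_2(\epsilon).$$
By Proposition 2(iii), $\|u\|\to\infty$ in probability on this event. The sum $u_1+u_2=G_{11}-G_{22}$ is tight by (A2) below. The difference is $u_1-u_2=g$, and $\vartheta(g)$ vanishes at infinity. Hence $\Theta_N\to0=\Theta$ on this event. ∎

*Proof of the Corollary.* Let $\varphi\ge0$ be continuous with compact support in $\mathbb R\setminus\{0\}$. Put
$$X_N=\frac1N\sum_\mu\varphi(\lambda_\mu)\|\psi_\mu\|_4^4,\qquad X_N^\epsilon=\frac\epsilon{\pi N}\sum_x\int\varphi(\lambda)|G_{xx}(\lambda+i\epsilon)|^2d\lambda .$$
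Theorems 1 and 2 and bounded convergence give $\mathbb EX_N\to\int\varphi Q$. By residues and Cauchy–Schwarz, uniformly in real $t,t'$,
$$\operatorname{Re}\frac\epsilon\pi\int\frac{\varphi(\lambda)\,d\lambda}{(t-z)(t'-\bar z)}=\varphi(t)\frac{4\epsilon^2}{(t-t')^2+4\epsilon^2}+o_\epsilon(1).$$
Expanding $G_{xx}$ in eigenvectors therefore gives $X_N\le X_N^\epsilon+o_\epsilon(1)$. By (2) and Proposition 1, $X_N^\epsilon\to\int\varphi Q$ in $L^1$ as $N\to\infty$ and then $\epsilon\to0$. Thus $\mathbb E(X_N-\int\varphi Q)_+\to0$, and convergence of the means gives convergence in $L^1$. The Wegner bound allows us to replace $\varphi$ by $1_D$. ∎

*Proof of Theorem 3.* Part (ii) follows from the convergence $\Theta_N\to\Theta$, with the indicator of a large component inserted in (6). The first claim of (i) follows from (5) and (8). These also give
$$\rho_N(\lambda)\to\rho:=\frac c{2\lambda}\,\mathbb E\,\vartheta(\omega_1+\omega_2).$$
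Isolated edges alone contribute $\frac c4e^{-2c}p(\lambda/2)>0$ to $\rho$.

Let $\varphi$ be a finite positive combination of the kernels $t\mapsto\operatorname{Im}(t-w)^{-1}$, $w\in\mathbb C^+$. Fix $t\in\mathbb R$ and write $g(w)=b^T(H_0-\lambda-w/N)^{-1}b$. Let $\Xi^0$ and $\Xi'$ be the rescaled spectra of $H_0$ and of $H_0-g(t)^{-1}bb^T$. The ratio of their characteristic polynomials is
$$1-\frac{g(w)}{g(t)}=\text{const}\cdot(w-t)\,\Delta(w),\qquad\Delta(w)=b^T\Big(H_0-\lambda-\frac wN\Big)^{-1}\Big(H_0-\lambda-\frac tN\Big)^{-1}b .$$
By (8), $\Delta\to V_1+V_2>0$ locally uniformly on $\mathbb C^+$, in probability. Taking logarithmic derivatives gives
$$\Xi'(\varphi)-\Xi^0(\varphi)-\varphi(t)\to0\quad\text{in probability.}$$

Next, $\vartheta(g(t))$ is asymptotically independent of $\Xi^0$. Indeed, for small fixed $\epsilon$ it is close in probability to $\vartheta(\operatorname{Re}(G_{11}+G_{22})(\lambda+i\epsilon))$. Relabelling preserves the spectrum, so this function may be averaged over all pairs of vertices, and the average has a deterministic limit.

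Put $L_N(\tau)=\mathbb Ee^{-\tau\Xi_N(\varphi)}$. Eigenvalues farther than $|\lambda|/2$ from $\lambda$ contribute $O(1/N)$ to $\Xi_N(\varphi)$. Applying (5) to the others gives, by dominated convergence,
$$-L_N'(\tau)=\rho\,L_N(\tau)\int\varphi\,e^{-\tau\varphi}\,dt+o(1).$$
Hence $L_N(1)\to\exp[-\rho\int(1-e^{-\varphi})]$. Linear combinations of the kernels approximate every compactly supported continuous function in the norm $\sup\langle t\rangle^2|\cdot|$, and $\mathbb E\,\Xi_N(\langle\cdot\rangle^{-2})$ is bounded. Poisson convergence follows. ∎

## IV. Conclusion

For the Gaussian Laplacians of [1], at every mean degree, the cavity formula gives the true limiting IPR at all nonzero eigenvalues outside a discrete set. Outside that set, the single criterion $\Lambda<1$ decides whether $\operatorname{Im}\omega$ vanishes. When it holds, individual eigenvectors are localized and the levels are Poisson distributed. When it fails, only finite clusters contribute to the IPR.

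We have not proved convergence at the critical points, nor determined for which $c$ extended eigenvalues exist. Constant weights, for which [1] already notes that degeneracies make (1) approximate, are excluded because we average over continuous weights. The Lévy part of the conjecture is not addressed here.

## Appendix A: The IPR in terms of Green functions

We repeatedly use the Mecke formula. In expectation, a sum over the children of a vertex equals $c$ times the term for one additional independent child.

### 1. Removing a vertex

Let $x$ have neighbours $y_1,\dots,y_d$, joined to it by weights $1/r_i$. Let $G'$ be the Green function of the Laplacian with $x$ and its edges deleted, and put $j_i=(G_{xx}-G_{xy_i})/r_i$. Writing out $(H-z)Ge_x=e_x$ gives
$$zG_{xx}=\sum_ij_i-1,\qquad G_{xy}=\sum_ij_iG'_{y_iy}\quad(y\ne x),\qquad j=-z^{-1}S^{-1}\mathbf 1,\tag{A1}$$
where
$$S=\operatorname{diag}(r)+A,\qquad A=(G'_{y_iy_k})_{i,k}-z^{-1}\mathbf 1\mathbf 1^T .$$
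At the root of $T$, the $j_i$ are the currents of Section II B.

For $0<s<1$ and any complex symmetric $A$ with $\operatorname{Im}A\ge0$, averaging over the $r_i$ gives
$$\mathbb E_r|j_i|^s\le C_0^d\,|z|^{-s},\quad\text{and consequently}\quad\mathbb E|G_{xx}|^s,\ \mathbb E|\omega|^s\le C.\tag{A2}$$
Here $C_0$ depends only on $p$ and $s$.

To prove this we may assume $\operatorname{Im}A>0$, by Fatou's lemma. For real $v\neq0$, the function $F(r)=(i\,v^TS^{-1}v)^s$ is bounded and holomorphic on $(\mathbb C^+)^d$, and $\operatorname{Re}F\ge\cos(\pi s/2)|F|$. Its mean over independent standard Cauchy variables is $F(i,\dots,i)$, which has modulus at most $\|v\|^{2s}$. Since $q$ is bounded by a multiple of the Cauchy density, polarization with $v=e_i\pm\mathbf 1$ gives the first bound. The others follow from (A1) and the exponential moments of the degree.

### 2. Proof of Proposition 1: finite matrices

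Consider $H_K=H_0+Kbb^T$. Suppose $\psi,\psi'$ are eigenvectors of $H_K,H_{K'}$ with the same eigenvalue. Then $(K-K')(b^T\psi)(b^T\psi')=0$. Thus, for all but finitely many $K$, an eigenvalue of $H_K$ having an eigenvector with $b^T\psi\neq0$ is not an eigenvalue of $H_0$. Such an eigenvalue $\lambda$ is simple, and
$$K=-1/g(\lambda),\qquad\psi=\pm u/\|u\|,\qquad dK/d\lambda=\|u\|^2/g^2=(b^T\psi)^{-2}.$$
An eigenvector with $\lambda\ne0$ varies along some edge, so all nonzero eigenvalues are simple. Changing variables gives, for a test function $\Phi$,
$$\int Kp(K)\sum_\mu(b^T\psi_\mu)^2\,\Phi(K,\lambda_\mu,\psi_\mu)\,dK=\int\vartheta(g)\,\Phi(-1/g,\lambda,u/\|u\|)\,d\lambda .$$
Apply this, edge by edge, to the identities
$$\lambda=\sum_{\{x,y\}}K_{xy}(\psi_x-\psi_y)^2,\qquad\lambda\sum_x\psi_x^4=\sum_{\{x,y\}}K_{xy}(\psi_x-\psi_y)^2(\psi_x^2+\psi_x\psi_y+\psi_y^2).$$
They come from pairing $H\psi=\lambda\psi$ with $\psi$ and with $\psi^3$. The expected number of edges is $c(N-1)/2$, so (5) and (6) follow.

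In particular, a fixed $\lambda\neq0$ is almost surely not an eigenvalue of $H$ or $H_0$. Bounded convergence then shows that $\rho_N$, $Q_N$ and $\rho_N[F_m]$ are continuous.

### 3. Proof of Proposition 1: the tree

Join the roots of $T_1,T_2$ by an edge of weight $1/r$. Put $g=\omega_1(z)+\omega_2(z)$ and $t=1/(r+g)$. The Green function at the first root becomes $\omega_1-t\omega_1^2$, and the current through the new edge is $t\omega_1$. Multiply the first identity of (A1) by $\bar G_{xx}$, apply the Mecke formula, and symmetrize:
$$z\,\mathbb E|\omega|^2=-\mathbb E\bar\omega+c\,\mathbb E\big[t|\omega_1|^2\big]-\frac c2\,\mathbb E\big[|t|^2(|\omega_1|^2\bar\omega_1+|\omega_2|^2\bar\omega_2)\big].$$
We multiply by $\epsilon$ and consider the three terms in turn.

The first has modulus at most $\mathbb E(\epsilon|\omega|)^s$, which is at most one and tends to zero.

For the second, $\epsilon|\omega_1|^2\le\operatorname{Im}g$ and $q$ is bounded. Hence
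$$\epsilon|\omega_1|^2\,\mathbb E_r|t|\le\min(1,C\epsilon^{1/2}|\omega_1|),$$
whose mean tends to zero by (A2).

For the third, write $\epsilon\,\mathbb E_r|t|^2=\pi\tilde q(g)/(V_1(\epsilon)+V_2(\epsilon))$, where
$$\tilde q(g)=\frac1\pi\int\frac{\operatorname{Im}g}{|r+g|^2}\,q(r)\,dr\le\frac C{\langle g\rangle}.$$
We also have
$$\big||\omega_1|^2\bar\omega_1+|\omega_2|^2\bar\omega_2\big|\le3|g|\max_i|\omega_i|^2\le3|g|\,(V_1(\epsilon)+V_2(\epsilon)).$$
The integrand is therefore bounded. If $V_1+V_2=\infty$, it tends to zero in probability, by tightness of the $\omega_i$. Otherwise it tends to $\pi q(-g)(\omega_1^3+\omega_2^3)/(V_1+V_2)$. Factoring out $g=\omega_1+\omega_2$ gives (7). ∎

## Appendix B: The cavity equation on the real axis

### 1. Regularity and the stability operator

For $\alpha=1,2$, let $X_\alpha$ consist of the continuous functions $\phi$ for which $\langle t\rangle^\alpha\phi(t)$ has the same finite limit $\ell(\phi)$ at $\pm\infty$. With the norm $\sup\langle t\rangle^\alpha|\phi|$, this is the space of continuous functions on the projective line.

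A real Möbius map $m$ acts boundedly on $X_\alpha$ by $U_m\phi=|m'|^{\alpha/2}\,\phi\circ m$. We write $I$ for the action of $t\mapsto1/t$. For $f\in X_2$, the convolution $C_f\phi=f*\phi$ is bounded on $X_\alpha$, with norm at most $C\|f\|$. Splitting the integral at half the argument shows that $\ell(f*\phi)=\ell(\phi)\int f$ for $\alpha=1$. For $\alpha=2$ there is the additional term $\ell(f)\int\phi$.

**Lemma B1.** Let $f,\sigma\in X_2$ and $\beta\in\mathbb R$, and let $\tau$ be a nonzero translation. Then $C_fI\tau(\beta+C_\sigma)I$ has compact square on $X_\alpha$.

*Proof.* Let $\chi$ be continuous with compact support. Then $\chi C_f$ is compact by the Arzelà–Ascoli theorem. Also $C_f\chi$ is compact, because translates of $f$ depend continuously on the shift.

Suppose $m(\infty)\ne\infty$, and take $\chi=1$ near $m^{-1}(\infty)$. Then $U_m=\chi U_m+U_m\chi'$ with $\chi'$ compactly supported, so $C_fU_mC_\sigma$ is compact. The maps underlying $I\tau I$ and $I\tau$ both move $\infty$, which proves the lemma. ∎

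For a real solution $\nu$, let $f=q*\nu$ be the density of $R$. Then $1/R$ has density $If$, with $\alpha=2$, and $\Sigma$ has law $e^{-c}\delta_0+\sigma$, where
$$\sigma=e^{-c}\sum_{k\ge1}\frac{c^k}{k!}(If)^{*k}.\tag{B1}$$
Let $f_0\le f$ be the part of $f$ coming from vertices that have exactly one child, which is a leaf.

**Lemma B2.** As $(c,\lambda)$ ranges over a compact subset of $(0,\infty)\times(\mathbb R\setminus\{0\})$, the densities $f$ of all real solutions lie in a compact subset of $X_2$. Moreover $f_0\ge\kappa\langle t\rangle^{-2}$.

*Proof.* Each $f$ inherits the bound and the modulus of continuity of $q$. Let $\delta=\frac14\min|\lambda|$. With a continuous cutoff, write $If=g_0+g_1$, where $g_0$ is supported in $|t|\le\delta/k$ and $g_1$ vanishes for $|t|\le\delta/(2k)$. For each $k$, the functions $g_1$ are equicontinuous and bounded by $Ck^2$. Outside $[-\delta,\delta]$,
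$$(If)^{*k}=g_1*\sum_{i<k}g_0^{*i}*(If)^{*(k-1-i)}.$$
So the functions $\sigma$ are bounded and equicontinuous there.

For large $|t|$, $\nu$ has density $t^{-2}\sigma(\lambda+1/t)$. Thus $\nu$ is the sum of a measure on a fixed bounded interval and a density in a fixed compact subset of $X_2$. Convolution with $q$ gives the first claim.

Finally, $f_0=ce^{-2c}\,q*\nu_0$, where $\nu_0\in X_2$ is a Möbius image of $q$. This function is positive everywhere, and $\ell(f_0)\ge ce^{-2c}p(0)>0$. ∎

It follows that $f\asymp\langle t\rangle^{-2}$ and that $\sigma$ is a strictly positive element of $X_2$. With $\xi=\Sigma-\lambda$, define
$$\mathcal L_s\phi(t)=c\,\mathbb E\Big[|1+\xi(r+t)|^{-s}\,\phi\Big(\frac{r+t}{1+\xi(r+t)}\Big)\Big].\tag{B2}$$
Iteration gives
$$\mathcal L_s^n\langle\cdot\rangle^{-s}(t)=c^n\,\mathbb E\|M^{(n)}(t,1)^T\|^{-s},\qquad\mathcal L_s^n1(t)=c^n\,\mathbb E|M^{(n)}_{21}t+M^{(n)}_{22}|^{-s}.\tag{B3}$$

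**Lemma B3.** The number $\Lambda(\nu)$ is a simple, isolated, dominant eigenvalue of $\mathcal L_1$ on $X_1$, with eigenfunction $h\asymp\langle t\rangle^{-1}$. Uniformly over unit vectors $v$,
$$c^n\,\mathbb E\|M^{(n)}v\|^{-1}\asymp\Lambda^n.\tag{B4}$$

*Proof.* We have $\mathcal L_1=c\,\mathsf A\mathsf B$, where
$$\mathsf A\phi(t)=\mathbb E\phi(t+r),\qquad\mathsf B\phi(t)=\mathbb E\,|1+\xi t|^{-1}\phi\big(t/(1+\xi t)\big).$$
Since $I\mathsf BI\phi(t)=\mathbb E\phi(t+\xi)$, Lemma B1 shows that $\mathcal L_1^2$ is compact.

If $0\le\phi\not\equiv0$, then $\mathsf{AB}\phi>0$ on $\mathbb R$. The atom $\xi=-\lambda$ then gives $\ell(\mathsf{BAB}\phi)>0$. Hence $\mathcal L_1^2\phi$ is strictly positive on the projective line.

By the Krein–Rutman theorem [19], the spectral radius of a compact, strongly positive operator is a simple dominant eigenvalue with a strictly positive eigenfunction. Applied to $\mathcal L_1^2$, this yields $\mathcal L_1h=\Lambda_0h$ with $h\asymp\langle t\rangle^{-1}$. By (B3), relation (B4) holds with $\Lambda_0$.

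Clearly $\Lambda\le\Lambda_0$. Conversely, the singular value decomposition gives, for $M\in SL_2(\mathbb R)$ and $s<1$,
$$\int_{\|v\|=1}\|Mv\|^{-1}dv\le C\,\frac{1+\log\|M\|}{\|M\|}\le C_s\|M\|^{-s}.$$
Jensen's inequality then gives $\Lambda_0/c\le(\Lambda/c)^s$. Let $s\uparrow1$. ∎

### 2. Proof of Proposition 2(i) and (ii)

Let $\Lambda(\nu)\le1$. By Kolmogorov extension, $T$ carries real variables $\omega_x$ satisfying (3) at $z=\lambda$. Given the first $n$ generations and their weights, the variables in generation $n$ are independent with law $\nu$. Give the root an additional independent $r_o$.

Let $\mathcal F_n$ be generated by the first $n$ generations and their variables $R_x$. The currents up to generation $n$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the subtrees at generation $n$ are independent, each conditioned only on its own $R_x$. Put
$$\zeta(t)=\frac{h(-t)}{f(t)}\asymp\langle t\rangle,\qquad w_x=|j_x|\,\zeta(R_x),\qquad W_n=\sum_{|x|=n}w_x .$$
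The adjoints of $\mathsf A$ and $\mathsf B$ with respect to Lebesgue measure are their conjugates by $t\mapsto-t$. Hence, for $\phi\ge0$, the Mecke formula gives
$$\mathbb E[\phi(R_o)W_1]=c\int h(-t)\,\mathsf{BA}\phi(t)\,dt=\Lambda\int h(-t)\phi(t)\,dt=\Lambda\,\mathbb E[\phi(R_o)W_0].$$
Therefore $\mathbb E[W_{n+1}\mid\mathcal F_n]=\Lambda W_n$. Conditionally on $R_o$, $W_n$ is a nonnegative supermartingale, so it converges almost surely.

We claim that $\max_{|x|=n}w_x\to0$ in probability. Suppose that $W_n\le B$ and that some $x$ in generation $n$ has $w_x\ge\delta$. Given $\mathcal F_n$, this $x$ has no grandchildren with probability at least $f_0(R_x)/f(R_x)\ge\kappa$. In that case $W_{n+2}$ has conditional mean at most $W_n-\delta$. By Markov's inequality, $W_{n+2}\le W_n-\delta/2$ with probability at least $\kappa\delta/(2B)$, given $\mathcal F_n$. Convergence of $W_n$ proves the claim.

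Let $\nu'$ be another real solution with $\Lambda\le1$. Realize both on the same tree of depth $n$, with independent boundary values. Subtracting the recursions gives
$$\omega_o-\omega_o'=\sum_{|x|=n}j_xj_x'(R_x-R_x').$$
Thus $|\omega_o-\omega'_o|\le CW_n'\max_{|x|=n}w_x\to0$ in probability, and $\nu=\nu'$. This proves (i).

If $\Lambda<1$, then $\sum_x|j_x|\le C\sum_nW_n<\infty$ almost surely. The function $u(x)=j_x\omega_x$ solves $(H_T-\lambda)u=e_o$. It lies in $\ell^1$, because $\lambda u(x)=\sum_{y\text{ child}}j_y-j_x$. By essential self-adjointness, $u$ is in the domain of $H_T$. The spectral theorem now gives $V\le\|u\|^2$ and $\omega(\lambda+i\epsilon)\to u(o)$. This proves (ii). ∎

### 3. Proof of Proposition 2(iii)

Suppose that $\operatorname{Im}\omega(\lambda+i\epsilon)\to0$ in probability along a sequence $\epsilon\to0$. By (A2), $\omega$ converges in law along a subsequence, and the limit $\nu$ is a real solution. We show that $\Lambda(\nu)\le1$.

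For $|x|=n$, let $M_x$ be the product of the complex transfer matrices along the path to $x$, so that $M_x(\omega_x,1)^T=j_x^{-1}(\omega_o,1)^T$. Put
$$Z_x=\frac{\operatorname{Im}\omega_x}{\langle\omega_x\rangle^2},\qquad v_x=\frac{(\omega_x,1)^T}{\langle\omega_x\rangle}.$$
Equation (3) gives $\operatorname{Im}\omega_o>|j_x|^2\operatorname{Im}\omega_x$, that is, $Z_o>Z_x\|M_xv_x\|^{-2}$.

Fix $\delta\in(0,1)$ and choose $t=t(\epsilon)$ with $\mathbb P(Z_o>t)\le\delta\le\mathbb P(Z_o\ge t)$. Using extra randomness if necessary, choose events $A_x\subset\{Z_x\ge t\}$ of probability $\delta$, independent across generation $n$. Let $\mathcal N$ count the $x$ in that generation for which $A_x$ holds and $\|M_xv_x\|<1$. Then
$$\delta\ge\mathbb P(\mathcal N\ge1)\ge\mathbb E\mathcal N-\mathbb E\mathcal N(\mathcal N-1)\ge\mathbb E\mathcal N-C_n\delta^2 .$$
In the Mecke formula for $\mathbb E\mathcal N$, the matrix $M_x$ is independent of $(A_x,v_x)$ and converges in law to $M^{(n)}$. Limit laws of $v_x$ given $A_x$ are supported on real vectors. Letting $\epsilon\to0$ and then $\delta\to0$, we obtain
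$$c^n\inf_{v\in\mathbb R^2,\ \|v\|=1}\mathbb P\big(\|M^{(n)}v\|<1\big)\le1\quad\text{for all }n.\tag{B5}$$

Write $U(r)$ and $L(\xi)$ for the two triangular factors of $M$. The map $(r,\xi,r')\mapsto U(r)L(\xi)U(r')$ is a diffeomorphism from $\{\xi\ne0\}$ onto a dense open subset of $SL_2(\mathbb R)$. Use the atom $\xi=-\lambda$ for the remaining factor of $M^{(2)}$. The law of $M^{(2)}$ then dominates a lower semicontinuous density that is positive on a dense open set.

The convolution square of this density is lower semicontinuous and positive everywhere. So the law of $M^{(4)}$ dominates a multiple of Haar measure on $\{\|M\|\le5\}$. For every unit $v$, the law of $M^{(4)}v$ therefore dominates a fixed nonzero rotation-invariant measure on $\{\|w\|\le\frac12\}$.

For any $M\in SL_2(\mathbb R)$, the unit vectors with $\|Mv\|<2$ have measure at least $\kappa/\|M\|$. Hence
$$\mathbb P\big(\|M^{(n+4)}v\|<1\big)\ge\kappa\,\mathbb E\|M^{(n)}\|^{-1}.$$
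With (B5) and (4), this gives $\Lambda(\nu)\le1$. That is impossible at an extended $\lambda$, so the first assertion follows. In particular, $\varpi=\mathbb P(V<\infty)<1$.

For a child $y$ of the root, $V_y(\epsilon)\le|j_y|^{-2}V_o(\epsilon)$. The variable $1/j_y=R_y(\Sigma_o-z)$ is tight as $\epsilon\to0$, by (A2) and the boundedness of $q$. Thus $V_o<\infty$ almost surely implies $V_y<\infty$ for all children, and $\varpi\le e^{c(\varpi-1)}$. It follows that $\varpi$ is at most the extinction probability. On a finite tree $\omega(z)$ is rational, and it has no pole at $\lambda$ by (A2), so $V<\infty$. The second assertion follows. ∎

## Appendix C: From the tree to the finite matrix

We prove Proposition 3. Let $\nu$ be the real solution with $\Lambda<1$, and fix $s<1$ with $c^{1-s}\Lambda^s<1$.

### 1. A contracting weight

Use (B2) also for $t$ in the closed upper half-plane. By (A2) with an exponent in $(s,1)$, the integrand is uniformly integrable. Hence $\mathcal L_s$ preserves bounded continuous functions there.

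If $X$ has a density in $X_2$, then $\mathbb E|aX+a'|^{-s}\le C(|a|+|a'|)^{-s}$ for real $a,a'$. Apply this to the continuous part of $\xi$ and then to $r$, and on the atom $\xi=-\lambda$ to $r$ alone. We obtain $\mathcal L_s1(t)\le C\langle t\rangle^{-s}$ for real $t$. Then (B3), (B4) and Jensen's inequality give
$$\sup_{t\in\mathbb R}\mathcal L_s^{n+1}1(t)\le C(c^{1-s}\Lambda^s)^n .$$
The same bound holds for complex $t$, because (B3) shows that $\mathcal L_s^n1(t)\le\mathcal L_s^n1(\operatorname{Re}t)$.

Choose $\theta_0<1$ and $n$ with $\mathcal L_s^n1\le\theta_0^n$. Then $\Psi=\sum_{k<n}\theta_0^{-k}\mathcal L_s^k1$ is continuous and satisfies
$$1\le\Psi\le C,\qquad\mathcal L_s\Psi\le\theta_0\Psi .$$
Fix $\theta\in(\theta_0,1)$. Let $d_{\rm BL}$ be the bounded Lipschitz distance, and let $\hat\nu(G)$ be the empirical law of the diagonal entries of $G$.

**Lemma C1.** There is $\delta_0>0$ with the following property. Let $G'$ be the Green function at $\lambda+i\epsilon$ of any Laplacian with between $(1-\delta_0)N$ and $N$ vertices. Suppose that
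$$\epsilon\le\delta_0,\qquad N\epsilon\ge1/\delta_0,\qquad d_{\rm BL}(\hat\nu(G'),\nu)\le\delta_0 .$$
Add a vertex $x$, joined to each old vertex independently with probability $c/N$ and a weight of density $p$. Then, for every old vertex $y$,
$$c\,\mathbb E\big[|j_y|^s\,\Psi(G_{xx})\ \big|\ y\sim x\big]\le\theta\,\Psi(G'_{yy}).$$

*Proof.* Otherwise there are counterexamples with $\delta_0\to0$. The number of other neighbours of $x$ converges to a Poisson($c$) variable, and their diagonal entries converge to independent samples from $\nu$. The Ward identity reads
$$\frac1N\sum_{v'}|G'_{vv'}|^2=\frac{\operatorname{Im}G'_{vv}}{N\epsilon}.$$
It shows that the entries of $G'$ between distinct other neighbours vanish in probability. It also shows that $|G'_{yv}|^2/\langle G'_{yy}\rangle\to0$ in probability for each other neighbour $v$.

Pass to a subsequence on which $G'_{yy}$ has a limit $t$, possibly infinite.

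If $t$ is finite, the matrix $S$ of (A1) converges in law to its tree version, which is almost surely invertible. By the uniform integrability from (A2), the left side tends to $\mathcal L_s\Psi(t)\le\theta_0\Psi(t)$.

If $t=\infty$, divide the row and the column of $S$ belonging to $y$ by $\sqrt{G'_{yy}}$. The resulting matrix has an invertible block-diagonal limit. So the corresponding row of $S^{-1}$ vanishes in probability, and the left side tends to zero. The right side is at least $\theta$.

Both cases contradict the choice of the counterexamples. ∎

### 2. Fractional moments close to the level spacing

Let $L=\lceil\log^2N\rceil$ and $\epsilon_*=N^{-1}\log^5N$. Take $z=\lambda+i\epsilon$ with $\epsilon_*\le\epsilon\le\delta_0$. For the graph on $N-m$ vertices, $0\le m\le L$, still with edge probability $c/N$, define
$$\Omega_m(z)=\Big\{\text{all degrees}\le\log N,\quad d_{\rm BL}(\hat\nu(G),\nu)\le\tfrac{\delta_0}2(1+m/L)\Big\}.$$
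On this event, deleting the edges of a vertex changes $G$ by a matrix of rank at most $\log N$ and norm at most $2/\epsilon$. So $\hat\nu$ moves by at most $C\log N/(N\epsilon)=o(1/L)$. For large $N$, deleting *any* vertex from a graph in $\Omega_m$ therefore gives a graph in $\Omega_{m+1}$.

Let $d$ be the graph distance and put
$$\chi_x(l)=\sum_{y:\,d(x,y)\ge l}|G_{xy}|^s,\qquad\mathcal E_m(l)=\mathbb E\Big[1_{\Omega_m}\frac1N\sum_x\Psi(G_{xx})\,\chi_x(l)\Big].$$
For $l\ge1$, (A1) gives $\chi_x(l)\le\sum_{y\sim x}|j_y|^s\chi'_y(l-1)$, where primes refer to the graph without $x$. Bound $1_{\Omega_m}$ by the indicator of $\Omega_{m+1}$ for that graph, and apply Lemma C1. Together with (A2), this gives
$$\mathcal E_m(l)\le\theta\,\mathcal E_{m+1}(l-1),\qquad\mathcal E_m(0)\le C+\theta\,\mathcal E_{m+1}(0).$$
Since $\mathcal E_L(0)\le CN^2$ and $N^2\theta^{L/2}\to0$, we conclude that
$$\mathcal E_0(l)\le C\theta^l\qquad(0\le l\le L/2).\tag{C1}$$

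Let $B_l(x)$ be the ball of radius $l$. Split $Ge_x$ into its near and far parts, and use $|G_{xy}|\le\|Ge_y\|\le\chi_y(0)^{1/s}$. This gives
$$\big(\epsilon\|G^2e_x\|\big)^{s/4}\le\epsilon^{s/4}\sum_{y\in B_l(x)}\chi_y(0)^{1/2}+\chi_x(l)^{1/4}.$$
Domination by a branching process gives $\mathbb E|B_l(y)|^2\le CC_1^{2l}$. Sum over $x$, and apply Cauchy–Schwarz and (C1):
$$\mathbb E\Big[1_{\Omega_0(z)}\frac1N\sum_x\big(\epsilon\|G^2e_x\|\big)^{s/4}\Big]\le C\big(C_1^l\epsilon^{s/4}+\theta^{l/4}\big)\le C\epsilon^{3a}.\tag{C2}$$
Here $l$ is a small multiple of $\log(1/\epsilon)$, and $a>0$ is a constant.

### 3. Removing the regularizer

Call $z'$ *admissible* for $z$ if $|z'-z|\le2\epsilon$ and $\operatorname{dist}(z',\operatorname{spec}H)\ge\epsilon^{1+a}$. The identity
$$G(z')-G(z)=(z'-z)\,[1+(z'-z)G(z')]\,G(z)^2$$
then gives $\|(G(z')-G(z))e_x\|\le6\epsilon^{1-a}\|G(z)^2e_x\|$. By (C2) and Markov's inequality, outside an event of probability $C\epsilon^a$, the event $\Omega_0(z)$ implies
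$$\frac1N\sum_x\ \sup_{z'\text{ admissible}}\|(G(z')-G(z))e_x\|^{s/4}\le6\epsilon^a .\tag{C3}$$
In that case $\hat\nu(G(z'))$ is within $12\epsilon^a$ of $\hat\nu(G(z))$.

Fix a small $\epsilon_0$ and put $\epsilon_{k+1}=\max(\epsilon_k^{1+a},\epsilon_*)$, stopping when $\epsilon_*$ is reached. With $z_k=\lambda+i\epsilon_k$, each $z_{k+1}$ is admissible for $z_k$. Also $\sum_k\epsilon_k^a\le C\epsilon_0^a$.

By (2) and Proposition 2(ii), with probability $1-o(1)$ all degrees are at most $\log N$ and $d_{\rm BL}(\hat\nu(G(z_0)),\nu)\le\delta_0/4$. By induction, $\Omega_0(z_k)$ and (C3) then hold for all $k$, with probability at least $1-C\epsilon_0^a-o(1)$.

Finally, $N\epsilon_*^{1+a}\to0$. So with probability $1-o(1)$, all the points $\lambda+w/N$ with $w\in\mathcal W$ are admissible for $\lambda+i\epsilon_*$. For real $w$ this uses the Wegner bound. Summing (C3) over the scales gives, with probability at least $1-C\epsilon_0^a-o(1)$,
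$$\frac1N\sum_x\sup_{w\in\mathcal W}\|(G(\lambda+w/N)-G(z_0))e_x\|^{s/4}\le C\epsilon_0^a .$$
Exchangeability of the vertices completes the proof of Proposition 3. ∎

## Appendix D: The critical points

*Proof of Theorem 2(i).* Take $s=\frac12$. Equation (3) gives $V_o(\epsilon)=|\omega_o|^2+\sum_y|j_y|^2V_y(\epsilon)$. By (A2),
$$\mathbb EV(\epsilon)^{s/2}\le C+C|\lambda|^{-s}\,\mathbb EV(\epsilon)^{s/2},$$
with $C$ independent of $|\lambda|\ge1$. For large $|\lambda|$ it follows that $V<\infty$ almost surely, so $\lambda$ is not extended.

For any real solution, (B3) and (A2) also give
$$c^n\,\mathbb E\|M^{(n)}\|^{-1}\le\mathcal L_s^n1(0)\le(C|\lambda|^{-s})^n .$$
Hence $\Lambda<1$ for large $|\lambda|$. ∎

*Proof of Theorem 2(ii) and (iii).* Multiply $\omega$ and $r$ by $\lambda$. This replaces $\lambda$ by 1 and $q$ by $q_\lambda(t)=|\lambda|t^{-2}p(\lambda/t)$. It conjugates $M$ by a fixed matrix, so $\Lambda$ is unchanged. Real solutions now correspond bijectively to probability densities $f\in X_2$ satisfying
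$$f=\Phi(f):=e^{-c}q_\lambda(\cdot+1)+q_\lambda*I[\sigma(\cdot+1)],$$
with $\sigma$ given by (B1).

Both $\Phi$ and $\mathcal L_1$ are analytic in $(c,f,q_\lambda)$. The map $\lambda\mapsto q_\lambda\in X_2$ is continuous. For Gaussian $p$ it is real-analytic on each half-line, since $(1+k^2)p(\lambda k)$ decays uniformly for $\lambda$ in a small complex neighbourhood of any nonzero real point.

Let $\tau\in(0,\infty)$ be the parameter being varied. In case (ii), $\tau=c$. In case (iii), $\tau=|\lambda|$, with the sign of $\lambda$ fixed. Put
$$\mathcal Z=\{(\tau,f):\ f\text{ is a real solution with }\Lambda=1\}.$$
By Lemma B3, the eigenvalue $\Lambda$ extends analytically to a neighbourhood of each real solution. The projection $(\tau,f)\mapsto\tau$ is therefore proper on $\mathcal Z$, by Lemma B2. It is injective by Proposition 2(i). Its image $\mathcal S$, the set of critical parameters, is closed.

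Near a point of $\mathcal Z$, positivity of $f$ is automatic by Lemma B2. Hence $\mathcal Z$ is locally defined by the analytic equations
$$f=\Phi(f),\qquad\int f=1,\qquad\Lambda=1.$$
The derivative $D_f\Phi$ has the form considered in Lemma B1, so $1-D_f\Phi$ is Fredholm. Lyapunov–Schmidt reduction identifies $\mathcal Z$ locally with a real-analytic subset of a finite-dimensional space, with $\tau$ as one coordinate.

Let $\tau_0$ be an accumulation point of $\mathcal S$. By properness, the point above it is not isolated in $\mathcal Z$. The curve selection lemma [20] states that a non-isolated point of a real-analytic set is the starting point $\gamma(0)$ of a nonconstant analytic curve that lies in the set for small $t\ge0$. By the identity theorem, $\gamma(t)$ also lies in $\mathcal Z$ for small $t<0$.

By injectivity, $\tau$ is not constant along $\gamma$. After an analytic reparametrization, $\tau=\tau_0\pm t^k$. If $k$ is even, injectivity forces $\gamma(t)=\gamma(-t)$. Then $\gamma(t)=\tilde\gamma(t^2)$ for an analytic curve $\tilde\gamma$, which again lies in $\mathcal Z$ and has exponent $k/2$. Repeating, we may take $k$ odd. So $\mathcal S$ contains a neighbourhood of $\tau_0$.

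The accumulation points of $\mathcal S$ thus form an open and closed subset of $(0,\infty)$. This subset is not the whole half-line. In case (ii), (4) gives $\Lambda\le c<1$ for $c<1$. In case (iii), part (i) applies. So there are no accumulation points.

The same compactness and continuity show that the critical set is closed in $(0,\infty)\times(\mathbb R\setminus\{0\})$. Fubini's theorem gives the last assertion of (ii). ∎
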